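# Approximation with SiLU Networks: Constant Depth and Nearly Optimal Exponential Rates for Functions with Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that constant-depth SiLU networks approximate a large class of singular functions almost as fast as analytic ones. Let $f$ be a bounded function on $[0,1]^d$ that is definable in $\mathbb R_{\mathrm{an},\exp}$. This covers finite formulas built from restricted analytic functions, $\exp$, $\ln$, case distinctions, implicit equations and optimization. A network of depth $\mathcal O(d)$, with $(\ln 1/\varepsilon)^{d+o(1)}$ parameters of magnitude $\varepsilon^{-\mathcal O(1)}$, approximates $f$ within $\varepsilon$ outside a set of measure $\varepsilon$. The approximation can be made uniform exactly when $f$ is Hölder continuous. For bounded depth and such weights, the exponent $d$ is optimal. As a consequence, Newman's theorem on the rational approximation of $|x|$ extends, with a stretched exponential rate, to all Hölder definable functions in any dimension.

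## 1 Introduction

Neural networks can approximate analytic functions with size polynomial in $\ln(1/\varepsilon)$. Mhaskar [16] showed that $\mathcal O(\ln^d(1/\varepsilon))$ smooth neurons in one hidden layer suffice in $d$ variables; see also [7]. ReLU networks achieve size $\mathcal O(\ln^{d+1}(1/\varepsilon))$ [20], and their depth–width trade-offs are studied in [11]. Their depth must grow, however: at bounded depth, even $x^2$ requires a power of $1/\varepsilon$ many ReLU units [25].

Ayena [1] asked which operations SiLU networks perform at constant depth with exponential accuracy, and treated squares, products and monomials using weights polynomial in $1/\varepsilon$. For Sobolev classes, constant depth gives algebraic rates [1, 13].

Many functions met in computation are neither analytic nor typical members of a Sobolev class. They have kinks, cusps, jumps and thin layers along curved sets, which may themselves be singular. General results for such functions give algebraic rates [2, 10, 22]. Exponential rates are known in particular geometries. These include boundary layers on an interval [19], and weighted analytic functions with corner and edge singularities in dimensions $d=2,3$. For the latter, ReLU networks of growing depth achieve size $\mathcal O(\ln^{2d+1}(1/\varepsilon))$ in $H^1$ [15].

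We prove that the analytic rate holds, at constant depth and up to a power of $\ln\ln(1/\varepsilon)$, for every bounded function definable in $\mathbb R_{\mathrm{an},\exp}$. No further assumption is made on the singular set.

Section 2 gives the definitions. Section 3 contains the results:

- **Theorem 1** shows that a definable function of one variable, written in logarithmic coordinates, is exponentially close to bounded holomorphic functions on large discs. The estimate is uniform in parameters.
- **Theorem 2**, the main result, gives networks of depth $\mathcal O(d)$ and size $(\ln 1/\varepsilon)^d(\ln\ln 1/\varepsilon)^{C}$ for every bounded definable function, continuous or not.
- **Theorem 3** gives the same bounds in the uniform norm, and shows that Hölder continuity is the exact condition for this.
- **Theorem 4** shows that the exponent $d$ cannot be lowered.
- **Corollary 1** extends Newman's theorem [17] to Hölder definable functions of several variables.

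Section 4 discusses the scope of these results.

Our main external tools are the preparation theorems of Parusiński [21] and Lion–Rolin [12]. Efficient parametrizations of tame sets have been developed for other purposes in [3, 4, 6]. Our mesh is related to the double exponential substitution of Takahasi and Mori [24], and the use of medians of shifted networks comes from [14]. To our knowledge, Theorem 1 and the resulting approximation rates are new.

## 2 Definition of neural networks and definable functions

**Networks.** A SiLU network alternates affine maps with the componentwise function $\operatorname{SiLU}(u)=u/(1+e^{-u})$, and ends with an affine map. Its *depth* is the number of hidden layers. Its *size* is the number of nonzero weights and biases, and its *magnitude* is the largest of their absolute values.

**Circuits.** A circuit is an acyclic graph whose gates compute affine combinations, products of two numbers, $e^u$, or $u_+=\max(u,0)$. Its size counts gates and wires, and its depth is the length of a longest path. It is *$M$-bounded on $G$* if its coefficients, and all gate values for inputs in $G$, have modulus at most $M$. The projection $\operatorname{clip}_I$ onto a compact interval $I$ is a circuit of constant size.

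**Definable functions.** A restricted analytic function is the restriction to a compact cube of a function analytic near that cube. A set is *definable* (in $\mathbb R_{\mathrm{an},\exp}$) if it is described by a first-order formula in real constants, $+$, $\times$, $<$, $\exp$ and restricted analytic functions. It is *globally subanalytic* if the unrestricted $\exp$ is not needed. A function has either property if its graph does. We regard a definable $f:\mathbb R^m\times[0,1]^d\to\mathbb R$ as a family $f_a=f(a,\cdot)$.

Examples include:

- semialgebraic functions, and distances to compact semianalytic sets;
- value functions $\min_{u\in[0,1]^k}G(x,u)$ with $G$ analytic;
- $|x|^\gamma\ln|x|$, and the family of layers $e^{-x/\mu}$, $\mu>0$;
- parametric integrals of globally subanalytic functions [5], such as the Coulomb potential of an analytic density on a polyhedron.

This structure is o-minimal [9]. We use two standard consequences [8]. The members of a definable family of subsets of $\mathbb R$ consist of boundedly many points and intervals. The members of a definable family of univariate functions are monotone between the points of a definable family of finite sets.

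**Convention.** The precision parameter satisfies $t\ge8$, so $\ln t>2$ and constants can be absorbed into powers of $\ln t$. Constants may depend on the definable family, but not on its parameters or on $t$. We write $D(z,r)$ for an open complex disc. A *$\delta$-extension* of a real function $g$, on a disc with real center, is a holomorphic function on that disc which is within $\delta$ of $g$ on the real diameter.

## 3 Theoretical results: Efficient approximation of definable functions with SiLU

### 3.1 Constant-depth building blocks

**Lemma 1.** *Fix $L$ and $A$. Let $\Gamma$ be a circuit of depth at most $L$ and size $S\le e^{At}$ that is $e^{At}$-bounded on $G\subset[0,1]^d$. Then some SiLU network of depth at most $L$, size $\mathcal O(LS)$ and magnitude $e^{\mathcal O(t)}$ is within $e^{-t}$ of $\Gamma$ on $G$.*

*Proof.* For $\kappa\ge1$ and all real $u$,
$$\operatorname{SiLU}(u)-\operatorname{SiLU}(-u)=u,\qquad |\kappa^{-1}\operatorname{SiLU}(\kappa u)-u_+|\le\kappa^{-1}. \tag{1}$$
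Since $\operatorname{SiLU}(u)+\operatorname{SiLU}(-u)=u\tanh(u/2)$, we also have
$$\big|2\kappa^2\big(\operatorname{SiLU}(u/\kappa)+\operatorname{SiLU}(-u/\kappa)\big)-u^2\big|\le u^4/\kappa^2 .$$
Products follow by polarization. These approximations are as in [1].

For $v\le0$ we have $|\operatorname{SiLU}(v)-ve^v|\le|v|e^{2v}\le e^{3v/2}$. Hence, for $u\le\ln\kappa$,
$$\big|\kappa\operatorname{SiLU}(u-\ln\kappa)-e\kappa\operatorname{SiLU}(u-\ln\kappa-1)-e^u\big|\le2e^{3u/2}\kappa^{-1/2}.$$

Thus each gate can be replaced by at most four neurons in one layer. Values that skip layers are carried by the identity in (1). Each gate is $e^{\mathcal O(t)}$-Lipschitz within distance $1$ of its true inputs. As the depth is bounded, taking $\kappa=e^{Ct}$ with $C$ large makes the total error at most $e^{-t}$. ∎

**Lemma 2.** *For fixed $A$, there is a circuit $\Lambda$ of absolutely bounded depth and size $\mathcal O(t)$ that is $e^{\mathcal O(t)}$-bounded on $[e^{-t},2]$ and satisfies $|\Lambda(u)-\ln u|\le e^{-At}$ there.*

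*Proof.* Let $k(u)$ be the piecewise linear interpolant of $\ln u$ at the points $e^{-j}$, $-1\le j\le\lceil t\rceil$. It uses $\mathcal O(t)$ gates, and $|k(u)-\ln u|\le1$. Then $z=ue^{-k(u)}$ lies in $[1/e,e]$, and $\ln u=k(u)+\ln z$.

The function $\ln\ln w$ is analytic near $[e^{1/e},e^e]$. By Bernstein's theorem, it is within $e^{-At}$ of a polynomial $\sum_i c_iw^i$ of degree $\mathcal O(t)$ on that interval. A polynomial of degree $n$ that is bounded on a fixed interval has coefficients $e^{\mathcal O(n)}$. Take $\Lambda(u)=k(u)+\sum_i c_ie^{iz}$. ∎

### 3.2 Definable functions in logarithmic coordinates

A *logarithmic scale* in a variable $y$ is a sequence of nowhere vanishing functions
$$y_0=y-\Theta_0,\qquad y_j=\ln|y_{j-1}|-\Theta_j\quad(1\le j\le r),$$
where the $\Theta_j$ do not depend on $y$.

The following form of the Lion–Rolin preparation theorem is derived in Appendix A.

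**Proposition 1.** *Let $f:\mathbb R^m\times[0,1]\to\mathbb R$ be a definable function of $(x,y)$. Its domain has a finite definable partition such that, on each part, $f$ ends a finite list of definable functions. Every member of the list has one of the following forms:*

*(a) zero;*

*(b) $b(x)+\sum_jp_j\ln|y_j|$, where $(y_j)$ is a logarithmic scale, $b$ and the $\Theta_j$ are definable functions of $x$, and the $p_j$ are constants;*

*(c) $\pm e^{h_0}v(e^{h_1},\dots,e^{h_s})$, where the $h_i$ occur earlier in the list, $(e^{h_1},\dots,e^{h_s})$ takes values in a compact set $K$, and $v$ is analytic and positive near $K$.*

Appendix B proves the next lemma, which controls the functions of type (b).

**Lemma 3.** *Let $y_0,\dots,y_r$ be a logarithmic scale on a bounded interval $(\alpha,\beta)$, and put $\lambda=\ln(\beta-\alpha)$. There is a set $Z\ni\lambda$ of at most $r+2$ reals, depending definably on the data, with the following property. Put*
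$$w(\xi)=\min\{\lambda-\xi,\ 1+\operatorname{dist}(\xi,Z)\},\qquad \xi<\lambda. \tag{2}$$
*For every $\xi_0<\lambda$, each function $\xi\mapsto\ln|y_j(\alpha+e^\xi)|$ extends holomorphically to $D(\xi_0,c\,w(\xi_0))$. There it differs from its value at $\xi_0$ by at most $C(1+|\xi-\xi_0|)$. The constants $c\in(0,1)$ and $C$ depend only on $r$.*

**Theorem 1.** *Let $f:\mathbb R^m\times[0,1]\to[-1,1]$ be definable. There are a constant $C$ and definable families of sets $S_x\subset[0,1]$ and $Z_x\subset\mathbb R$, each with at most $C$ elements and with $0,1\in S_x$, such that the following holds.*

*Let $\alpha,\beta$ be neighbors in $S_x$, in either order, and put*
$$F(\xi)=f\big(x,\ \alpha+\operatorname{sgn}(\beta-\alpha)e^\xi\big).$$
*For every $t\ge8$ and $\xi_0\le\ln(|\beta-\alpha|/2)$, the function $F$ has an $e^{-t}$-extension, bounded by $C$, on the disc with center $\xi_0$ and radius*
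$$\min\{1+\operatorname{dist}(\xi_0,Z_x),\ t\}\,(\ln t)^{-C}.$$

*Proof.* Apply Proposition 1. Choose $S_x$ so that each complementary interval lies in one part, and so that $|g|$ is monotone on it for every listed $g$ of type (b).

Let $Z_x$ contain all numbers $\ln|\beta-\alpha|$, together with the sets of Lemma 3 for all intervals, all scales and both orientations. The reflection $y\mapsto-y$ turns a scale into a scale, so we may assume $\alpha<\beta$.

Define $w$ by (2) with $Z=Z_x$. Enlarging $Z$ decreases $w$, so Lemma 3 remains valid. View all listed functions as functions of $\xi<\lambda$; they are continuous. Write
$$D_C(\xi_0)=D\big(\xi_0,\ \min\{w(\xi_0),t\}(\ln t)^{-C}\big).$$

Call $g$ *regular* if there is a $C$, independent of $x$, with this property: for all $t\ge8$ and all $\xi_0<\lambda$ with $|g(\xi_0)|\le t$, the function $g$ has an $e^{-t}$-extension on $D_C(\xi_0)$ bounded by $C(1+|g(\xi_0)|)$. We show that every listed function is regular. This is clear for type (a).

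*Step 1: type (b).* Put $\rho=c\min\{w(\xi_0),t\}$ and $\mu=1+|g(\xi_0)|$. By Lemma 3, $g$ is holomorphic on $D(\xi_0,\rho)$ and bounded there by $Ct\mu$. By monotonicity, $|g|\le\mu$ on one of the two real radii.

In the unit disc slit along a radius, the harmonic measure of the circle at $z$ is at most $2\sqrt{|z|}$. This follows by mapping to a half-disc with the square root. The two-constants theorem therefore gives
$$|g(\xi)|\le\mu\,(Ct)^{2\sqrt{|\xi-\xi_0|/\rho}}.$$
This is $\mathcal O(\mu)$ for $|\xi-\xi_0|\le\rho(\ln t)^{-2}$, so $g$ is regular.

*Step 2: exponentials.* Let $h$ be regular and continuous, and fix $A\ge1$. We claim that for some $C_2$, whenever $h(\xi_0)\le A\ln t$, the function $e^h$ has an $e^{-At}$-extension $E$ on $D_{C_2}(\xi_0)$ with
$$|E|\le e\max\{1,e^{h(\xi_0)}\}. \tag{3}$$

Apply regularity with $3At$ in place of $t$. Then shrink the disc by a fixed power of $\ln t$ and use the Schwarz lemma. This gives a constant $C_1\ge1$ such that, whenever $|h(\xi_1)|\le3At$, there is an $e^{-3At}$-extension $\tilde h$ on $D_{C_1}(\xi_1)$ with
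$$|\tilde h-h(\xi_1)|\le\frac{1+|h(\xi_1)|}{4A\ln t}. \tag{4}$$
Put $C_2=C_1+1$.

Suppose first that $-3At\le h(\xi_0)\le A\ln t$. By (4) at $\xi_0$, we have $\operatorname{Re}\tilde h\le\max\{h(\xi_0),0\}+1$. So $E=e^{\tilde h}$ satisfies (3). Its error on the real diameter is at most $e^2t^Ae^{-3At}\le e^{-At}$.

Suppose next that $h(\xi_0)<-3At$. We show that $h\le-At$ on the real diameter of $D_{C_2}(\xi_0)$, so that $E=0$ works. Otherwise, by continuity, $h(\xi_1)=-At$ at some point $\xi_1$ of this diameter. The function $\min\{w,t\}$ is $1$-Lipschitz, so its value at $\xi_1$ is at least half its value at $\xi_0$. Hence $\xi_0\in D_{C_1}(\xi_1)$. Now (4) gives
$$|h(\xi_0)|\le At+(1+At)/8+1<3At,$$
a contradiction.

*Step 3: type (c).* Let $g=\pm e^{h_0}v(e^{h_1},\dots,e^{h_s})$ with all $h_i$ regular, and suppose $|g(\xi_0)|\le t$. Choose $\eta>0$ so that $v$ extends holomorphically to the polydisc of radius $3\eta$ about each point of $K$, with uniformly bounded values and gradient.

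The functions $e^{h_i}$, $i\ge1$, are bounded, and $e^{h_0(\xi_0)}\le|g(\xi_0)|/\min_Kv$. For a large fixed $A$, Step 2 thus gives $e^{-At}$-extensions $E_0,\dots,E_s$.

For $i\ge1$, the $E_i$ are bounded by a constant. Taking $e^{-8A}\le\eta/2$ and shrinking the disc by a constant factor, we may assume $|E_i-e^{h_i(\xi_0)}|\le\eta$. Then
$$\tilde g=\pm E_0\,v(E_1,\dots,E_s)$$
is holomorphic, and it is bounded by $C(1+|g(\xi_0)|)$ because of (3). Its error on the real diameter is at most $Cte^{-At}$, with $C$ independent of $A$. This is at most $e^{-t}$ for large $A$.

By induction along the list, $F$ is regular. Finally, if $\xi_0\le\lambda-\ln2$, then $w(\xi_0)\ge(1+\operatorname{dist}(\xi_0,Z_x))/3$, because $\lambda\in Z_x$. Since $|F|\le1$, the theorem follows. ∎

### 3.3 Approximation of arbitrary definable functions

The discs of Theorem 1 grow in proportion to their distance from $Z_x$. A $\xi$-interval of length $t$ is therefore covered by only $(\ln t)^{\mathcal O(1)}$ of them. We interpolate on each one, and treat the interpolated values as definable functions of the remaining variables.

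**Proposition 2.** *Let $f:\mathbb R^m\times[0,1]^d\to[-1,1]$ be definable. There are a constant $C$ and a definable family $\mathcal X$ of subsets of $[0,1]^d$ with the following property. For every $a$ and $t\ge8$, there are a circuit $\Gamma$ and a set $X$ such that:*

1. *$\Gamma$ has size at most $t^d(\ln t)^C$ and depth at most $C_0(d+1)$, where $C_0$ is absolute;*
2. *$X$ is a union of at most $t^C$ members of $\mathcal X$, each of measure at most $e^{-t}$;*
3. *on $[0,1]^d\setminus X$, the circuit is $e^{Ct}$-bounded and $|\Gamma-f_a|\le e^{-t}$.*

*Proof.* We use induction on $d$. For $d=0$, the function is a constant.

For $d\ge1$, write the input as $(x',y)$ and put $x=(a,x')$. Extend $f$ by zero for $y\notin[0,1]$. Apply Theorem 1 in $y$, and call its constant $C_1$. It suffices to obtain error $\mathcal O(te^{-t})$ and measures $\mathcal O(e^{-t})$, since $t$ can then be replaced by a constant multiple.

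*Step 1: the mesh.* Take neighbors $\alpha,\beta$ in $S_x$, in either order, such that $\xi^*=\ln(|\beta-\alpha|/2)>-t$. Cut $[-t,\xi^*]$ at the points of $Z_x$, and halve every resulting interval. Parametrize each half from the end $\zeta$ that is not the new midpoint. In the variable $y$, we obtain disjoint arcs
$$y=\gamma(s)=\alpha+\sigma\exp(\zeta+\sigma's),\qquad 0<s<\tau,$$
where $\sigma,\sigma'\in\{\pm1\}$, $\zeta\in[-t,0]$ and $\tau\le t/2$. By construction,
$$\operatorname{dist}(\zeta+\sigma's,Z_x)\ge s\qquad(0\le s\le\tau). \tag{5}$$
The closures of these arcs cover all $y\in[0,1]$ with $\operatorname{dist}(y,S_x)>e^{-t}$.

The number of arcs is bounded. After padding with empty arcs, we can enumerate them so that each index has fixed signs, and $\alpha,\zeta,\tau$ are definable functions of $(x,t)$.

Put
$$\kappa=\tfrac18(\ln t)^{-C_1},\qquad s_k=(1+\kappa)^k-1,\qquad N=\lceil2\kappa^{-1}\ln t\rceil .$$
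Then $s_N\ge t/2$. Divide each arc into the pieces $s_k<s<\min\{s_{k+1},\tau\}$, for $0\le k<N$. Each piece is a $y$-interval $(p,q)$, and we set $p=q=0$ if it is empty. There are $(\ln t)^{\mathcal O(1)}$ pieces in all.

*Step 2: interpolation.* Consider a nonempty piece. By (5) and Theorem 1, the function $s\mapsto f(x,\gamma(s))$ has a bounded $e^{-t}$-extension on the disc about $s_k$ of radius $8\kappa(1+s_k)=8(s_{k+1}-s_k)$. Its Taylor polynomial of degree $n=\lceil t\rceil$ is thus within $\mathcal O(e^{-t})$ of $f(x,\gamma(s))$ on all of $[s_k,s_{k+1}]$.

Use the coordinate
$$z=1+\frac{s-s_k}{s_{k+1}-s_k}\in[1,2],\qquad s=\sigma'\big(\ln|y-\alpha|-\zeta\big). \tag{6}$$
Let $\ell_0,\dots,\ell_n$ be the Lagrange polynomials at the Chebyshev nodes of $[1,2]$. On this interval $|\ell_j|\le2$, and $|\ell_j'|\le4n^2$ by Markov's inequality. Let $f_j(x)$ be the value of $f(x,\gamma(s))$ at the $j$-th node. Interpolation reproduces the Taylor polynomial, so on the piece
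$$\Big|f(x,y)-\sum_{j=0}^nf_j(x)\ell_j(z)\Big|=\mathcal O(te^{-t}). \tag{7}$$

*Step 3: the remaining variables.* For every piece, empty or not, consider
$$\alpha,\quad\zeta/t,\quad p,\quad q,\quad f_0,\dots,f_n$$
as functions of $x'$. They take values in $[-1,1]$. Although their number grows with $t$, they all belong to finitely many definable families, because $t$, the mesh points and the nodes enter only as real parameters. The induction hypothesis therefore applies to all of them with the same constants. Use it with precision $4t$, and denote the resulting circuits by hats.

Let $X$ be the union of the cylinders over their exceptional sets and of the sets
$$\{|y-p|\le e^{-t}\},\qquad\{|y-q|\le e^{-t}\},\qquad\{\operatorname{dist}(y,S_x)\le e^{-t}\}.$$
These are $t^{\mathcal O(1)}$ members of a fixed definable family, each of measure $\mathcal O(e^{-t})$. Outside $X$, the point $y$ lies in exactly one piece.

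*Step 4: the circuit.* For each piece, compute
$$\chi=\operatorname{clip}_{[0,1]}\big(2e^t(y-\hat p)\big)\cdot\operatorname{clip}_{[0,1]}\big(2e^t(\hat q-y)\big).$$
Outside $X$, this is exactly the indicator of the piece.

In (6), replace $\zeta$ by its approximation and $\ln|y-\alpha|$ by
$$\Lambda\big(\operatorname{clip}_{[e^{-t},1]}(\sigma(y-\hat\alpha))\big),$$
where $\Lambda$ comes from Lemma 2 with a large $A$. Clip the result to $[1,2]$ and call it $\hat z$. Outside $X$, we have $|\hat z-z|=\mathcal O(\kappa^{-1}e^{-3t})$ whenever $\chi=1$.

Approximate the powers $\hat z^i$, $i\le n$, by $\exp(i\Lambda(\hat z))$. The coefficients of the $\ell_j$ are $e^{\mathcal O(t)}$. For large $A$, affine combinations therefore give values $\hat\ell_j$ within $e^{-4t}$ of $\ell_j(\hat z)$. Set
$$\Gamma=\sum_{\text{pieces}}\chi\sum_{j=0}^n\hat f_j\hat\ell_j .$$
By (7), its error outside $X$ is $\mathcal O(te^{-t})$. The clippings keep all gate values at most $e^{\mathcal O(t)}$ there, including those belonging to pieces with $\chi=0$.

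The depth has increased by an absolute constant. For $d\ge2$, each piece uses $\mathcal O(t)$ circuits of size $t^{d-1}(\ln t)^{\mathcal O(1)}$ and $\mathcal O(t^2)$ further wires. For $d=1$, the $f_j$ are constants, so the inner sum is a single affine combination of the powers and costs $\mathcal O(t)$. In both cases the total size is $t^d(\ln t)^{\mathcal O(1)}$. ∎

**Theorem 2.** *Let $f:\mathbb R^m\times[0,1]^d\to[-1,1]$ be definable. There is a constant $C$ such that, for every $a$ and every $0<\varepsilon<e^{-8}$, some SiLU network $\Phi$ with*
$$\operatorname{depth}(\Phi)=\mathcal O(d),\qquad \operatorname{size}(\Phi)\le\Big(\ln\frac1\varepsilon\Big)^{d}\Big(\ln\ln\frac1\varepsilon\Big)^{C},\qquad \operatorname{magnitude}(\Phi)\le\varepsilon^{-C} \tag{8}$$
*satisfies $|\Phi|\le2$ everywhere, and $|\Phi-f_a|\le\varepsilon$ on $[0,1]^d$ outside a set of measure at most $\varepsilon$. The constant in the depth is absolute.*

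*Proof.* Apply Proposition 2 and Lemma 1 with $t$ a large constant multiple of $\ln(1/\varepsilon)$. The exceptional set has measure at most $t^Ce^{-t}\le\varepsilon$. Add one layer that approximates $\operatorname{clip}_{[-1,1]}$ within $\varepsilon/2$ on all of $\mathbb R$, using (1). ∎

The $L^p$ error is at most $\varepsilon+3\varepsilon^{1/p}$. Hence bounds of the form (8) also give accuracy $\varepsilon$ in every $L^p$ with $1\le p<\infty$.

### 3.4 Uniform approximation

**Theorem 3.** *In Theorem 2, suppose that $|f_a(x)-f_a(x')|\le H\|x-x'\|_\infty^\gamma$, with $H\ge1$ and $0<\gamma\le1$. Then a network satisfying (8) achieves*
$$\sup_{x\in[0,1]^d}|\Phi(x)-f_a(x)|\le\varepsilon,$$
*where $C$ now also depends on $H$ and $\gamma$. Conversely, a function that has such uniform approximations for all small $\varepsilon$ is Hölder continuous.*

*Proof.* Let $t=A\ln(1/\varepsilon)$ with $A$ large, and put $\delta=e^{-t}$. Proposition 2 and Lemma 1 give a network $\Phi_0$ that is within $\varepsilon/3$ of $f_a$ outside $X$.

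First we bound the measure of $X^+=X+[-\delta,\delta]^d$. Thicken a member of $\mathcal X$ one coordinate at a time. The intermediate sets lie in $[-1,2]^d$ and belong to fixed definable families. They therefore meet every axis-parallel line in boundedly many points and intervals, so each thickening adds measure $\mathcal O(\delta)$. It follows that $|X^+|\le t^C\delta$.

Put $\eta=(\varepsilon/3H)^{1/\gamma}$. Choose $u_1,\dots,u_{2d+1}$ independently and uniformly in $[0,1]^d$, and set
$$T_i(x)=(1-\eta)x+\eta u_i .$$
These maps send the cube into itself, and $|f_a\circ T_i-f_a|\le\varepsilon/3$. For fixed $x$, the probability that $T_i(x)\in X^+$ is at most $t^C\delta\eta^{-d}$.

Take a $\delta$-dense grid with at most $(2/\delta)^d$ points. The probability that some grid point is sent into $X^+$ by $d+1$ of the maps is at most
$$(2/\delta)^d\,2^{2d+1}\big(t^C\delta\eta^{-d}\big)^{d+1}=2^{3d+1}t^{C(d+1)}\eta^{-d(d+1)}\delta .$$
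This is less than $1$ for large $A$. So we can fix the $u_i$ so that, for every $x$ in the cube, at most $d$ of the points $T_i(x)$ lie in $X$.

At least $d+1$ of the numbers $\Phi_0(T_i(x))$ are then within $2\varepsilon/3$ of $f_a(x)$, and hence so is their median. Odd–even transposition sorting computes the median in $2d+1$ rounds of pairwise minima and maxima. By (1), SiLU layers implement these rounds with total error at most $\varepsilon/3$, for all real inputs.

For the converse, a network satisfying (8) is $\varepsilon^{-C'}$-Lipschitz. The target function $g$ thus satisfies $|g(x)-g(x')|\le2\varepsilon+\varepsilon^{-C'}\|x-x'\|_\infty$. For nearby points, take $\varepsilon=\|x-x'\|_\infty^{1/(C'+1)}$. ∎

### 3.5 Optimality of the exponent

A standard entropy argument shows that analytic functions already require the exponent $d$.

**Theorem 4.** *There is a real analytic $f:\mathbb R^d\to[-1,1]$ with the following property. For all $L$ and $A$ there is $c>0$ such that, for all small $\varepsilon$, every SiLU network $\Phi$ of depth at most $L$ and magnitude at most $\varepsilon^{-A}$ with $\|\Phi-f\|_{L^1([0,1]^d)}\le\varepsilon$ has size at least $c\ln^d(1/\varepsilon)$.*

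*Proof.* Let the $U_\nu$ be independent and uniform in $[-1,1]$, and set
$$f(x)=\sum_{\nu\in\{1,2,\dots\}^d}2^{-|\nu|_1}U_\nu\prod_{i=1}^d\cos(\pi\nu_ix_i).$$
This function is analytic and bounded by $1$.

Fix a function $g$ and a large integer $t$. If $\|f-g\|_{L^1}\le2e^{-t}$, then each $U_\nu$ lies in a prescribed interval of probability at most $2^{d+1+|\nu|_1}e^{-t}$. This is at most $e^{-t/3}$ when $|\nu|_1\le t/2$. Hence
$$\mathbb P\big(\|f-g\|_{L^1}\le2e^{-t}\big)\le\exp(-c_1t^{d+1}).$$

Consider networks of depth at most $L$, size at most $W\le e^t$ and magnitude at most $e^{2At}$. After deleting neurons with no nonzero incoming parameter, there are $e^{\mathcal O(Wt)}$ architectures. In each, the output is $e^{\mathcal O(t)}$-Lipschitz in the parameters. These networks therefore have a uniform $e^{-t}$-net of cardinality at most $\exp(C_{L,A}Wt)$.

For $W=c_1t^d/(2C_{L,A})$, the probability that one of them is within $e^{-t}$ of $f$ in $L^1$ is at most $\exp(-c_1t^{d+1}/2)$. Apply the Borel–Cantelli lemma for all integers $L$ and $A$, and take $t=\lfloor\ln(1/\varepsilon)\rfloor$. ∎

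### 3.6 A consequence for rational approximation

Newman [17] proved that $|u|$ is within $3e^{-\sqrt k}$ of a rational function of degree $k$ on $[-1,1]$, for all large $k$. Because our depth is bounded, this transfers to all Hölder definable functions.

**Corollary 1.** *For each $d$ there is $b=\mathcal O(d^2)$ with the following property. If $f:[0,1]^d\to\mathbb R$ is definable and Hölder continuous, then for every $n$ there are polynomials $P,Q$ of degree at most $n$, with $Q$ nowhere zero on the cube, such that*
$$\sup_{[0,1]^d}|f-P/Q|\le C\exp(-cn^{1/b}).$$
*The constants $c,C>0$ depend on $f$.*

*Proof.* Normalize $f$, and take the network of Theorem 3 with $t=\ln(1/\varepsilon)$. Its preactivations are $e^{\mathcal O(t)}$, and it amplifies errors by at most $e^{\mathcal O(t)}$. It suffices to replace SiLU by a rational function that is within $e^{-At}$ of it on $[-e^{At},e^{At}]$, for a large fixed $A$.

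Let $\varphi(u)=1/(1+e^{-u})$ and $M=3At$. Replacing $u$ by $\operatorname{clip}_{[-M,M]}(u)=(|u+M|-|u-M|)/2$ changes $\varphi(u)$ by at most $e^{-M}$. Newman's theorem approximates this clipping within $e^{-M}$ with degree $\mathcal O(t^2)$. Since $\varphi$ is bounded and holomorphic on $|\operatorname{Im}u|\le\pi/2$, Bernstein's theorem approximates it within $e^{-M}$ on $[-M-1,M+1]$ by a polynomial of degree $\mathcal O(t^2)$. Composing and multiplying by $u$ gives the required function, of degree $\Delta=\mathcal O(t^4)$.

Let $W=\mathcal O(t^{d+1})$ be the size of the network. Passing to a common denominator in each layer multiplies the degree by at most $W\Delta$ and creates no zero of the denominator on the cube. After $\mathcal O(d)$ layers, the degree is $\mathcal O(t^b)$. ∎

## 4 Discussions

### 4.1 Why the formula cannot simply be evaluated

A definable function is given piecewise by explicit formulas, but Lemma 1 does not apply to them directly. For example, $e^{1/y}\ln(1+e^{-1/y})$ is bounded on $(0,1]$, yet evaluating it as written at $y=\varepsilon$ takes on the order of $1/\varepsilon$ digits.

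Exact analytic continuation is not enough either. In the coordinate $\xi=\ln y$, the function $e^{-1/y}$ becomes $\exp(-e^{-\xi})$, which is not uniformly bounded on large discs. Theorem 1 avoids both obstacles by discarding each exponential where it is negligible and continuing it only elsewhere.

### 4.2 Tameness alone is not sufficient

Theorem 3 fails for general o-minimal structures. Repeat the proof of Theorem 4 with $d=1$ and coefficients $e^{-\ln^2\nu}U_\nu$, using the indices $\nu\le e^{\sqrt{t/2}}$. This gives a $C^\infty$ function that requires size $\exp(c\sqrt{\ln(1/\varepsilon)})$ at bounded depth and polynomial magnitude.

By [23], every function that is $C^\infty$ near a compact interval is, on that interval, a sum of two smooth functions, each definable in some o-minimal structure. At least one of these summands cannot satisfy (8).

### 4.3 Limitations

The constants in (8) depend on the definable family, and we do not estimate them. The lower bound assumes bounded depth and polynomial magnitude. We do not know whether the factor $(\ln\ln 1/\varepsilon)^C$ can be removed. Our results do not subsume [15], where the norm is $H^1$ and the functions need not be definable.

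## 5 Conclusion

Constant-depth SiLU networks with polynomially bounded weights approximate every bounded function definable in $\mathbb R_{\mathrm{an},\exp}$ at the rate $\exp(-W^{1/d-o(1)})$ in their size $W$. The rate holds in every $L^p$ with $p<\infty$, and uniformly for Hölder functions. Its exponent is the best possible one for analytic functions, so the singularities cost at most a power of $\ln\ln(1/\varepsilon)$ in size.

## Appendix A. Preparation of definable functions

We prove Proposition 1. The elimination of exponentials below follows the method of Lion and Rolin [12].

"Piecewise" means on each part of a finite definable partition. A *unit in* functions $\mu_1,\dots,\mu_s$ is a function $v(\mu_1,\dots,\mu_s)$, where the tuple takes values in a compact set near which $v$ is analytic and positive. A function is *log-analytic* if it is a composition of globally subanalytic functions and $\ln$, with $\ln u=0$ for $u\le0$.

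We use three published results.

- **(T1)** [9] Every definable function is piecewise a composition of globally subanalytic functions, $\exp$ and $\ln$.
- **(T2)** [12, 21] Let $F(u,z)$ be globally subanalytic, with $z\in\mathbb R$. Piecewise, there is a globally subanalytic $\theta(u)$ such that one of two cases holds. Either $z=\theta(u)$, or $z\ne\theta(u)$ and $F=\mu_0\cdot(\text{a unit in }\mu_1,\dots,\mu_s)$. Here $\mu_i=B_i(u)|z-\theta(u)|^{p_i}$, with $B_i$ globally subanalytic and $p_i\in\mathbb Q$.
- **(T3)** [12, 18] Let $F(x,y)$ be log-analytic. Piecewise, there is a logarithmic scale such that $F=\mu_0\cdot(\text{a unit in }\mu_1,\dots,\mu_s)$, where $\mu_i=b_i(x)\prod_j|y_j|^{p_{ij}}$. The $b_i$ and $\Theta_j$ are definable, and $p_{ij}\in\mathbb Q$. (On parts that are graphs over $x$, simply $F=b_0(x)$.)

Let $\mathcal E_0$ consist of the piecewise log-analytic functions of $(x,y)$. Let $\mathcal E_{l+1}$ consist of the functions that are piecewise of the form
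$$F(\phi,e^{g_1},\dots,e^{g_k}), \tag{9}$$
where $F$ is globally subanalytic, $\phi$ is a tuple from $\mathcal E_l$, and $g_i\in\mathcal E_l$. Each class is closed under composition with globally subanalytic functions.

**Lemma 4.** *Suppose $\mathcal E_l$ is closed under $\ln$. Then every member of $\mathcal E_{l+1}$ is piecewise zero or of form (c), with all $h_i\in\mathcal E_l$. Moreover, $\mathcal E_{l+1}$ is closed under $\ln$.*

*Proof.* Fix $g_1,g_2,\dots\in\mathcal E_l$, and let $\mathcal A_k$ be the class of functions that are piecewise of the form (9). A *$k$-monomial* is a function $\phi\exp(q_1g_1+\dots+q_kg_k)$, with $\phi\in\mathcal E_l$ and $q_i\in\mathbb Q$. Call a function *$k$-reduced* if it is a $k$-monomial times a unit in $k$-monomials.

Reduced functions are closed under products and absolute values, and under inverses and rational powers where these are defined. Also, a unit in reduced functions is a unit in monomials. Indeed, the monomial factor of a bounded reduced function is bounded, and the composite analytic function is positive near the closure of the range of all the monomials involved.

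We show by induction on $k$ that every $f\in\mathcal A_k$ is piecewise $k$-reduced. This is trivial for $k=0$. For $k\ge1$, apply (T2) in the variable $z=e^{g_k}$. After substitution, $\theta$ and the $B_i$ lie in $\mathcal A_{k-1}$, so we may assume that they are $(k-1)$-reduced. Split into three cases.

1. Suppose $z/2\le|\theta|\le2z$; this includes $z=\theta$. Write $|\theta|=\mu U$, with $\mu$ a positive $(k-1)$-monomial and $U$ a unit. Then $g_k-\ln\mu$ is bounded and lies in $\mathcal E_l$. The exponential on a compact interval is globally subanalytic, so $z=\mu\exp(g_k-\ln\mu)\in\mathcal A_{k-1}$. Thus $f\in\mathcal A_{k-1}$, and the induction hypothesis applies.
2. If $|\theta|<z/2$, then $|z-\theta|=z(1-\theta/z)$ is $k$-reduced.
3. If $|\theta|>2z$, then $|z-\theta|=|\theta|(1-z/\theta)$ is $k$-reduced.

In the last two cases all the $\mu_i$ of (T2) are reduced, and so is $f$. This completes the induction.

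A monomial is piecewise $0$ or $\pm e^h$, where $h=\ln|\phi|+\sum q_ig_i\in\mathcal E_l$. Absorbing signs and zero arguments into $v$ gives form (c).

Finally, $\ln|f|=h_0+(\ln v)(e^{h_1},\dots,e^{h_s})$. This lies in $\mathcal E_{l+1}$, because $\ln v$ is globally subanalytic on a suitable finite union of closed boxes covering $K$. ∎

By Lemma 4, the union of the $\mathcal E_l$ is closed under $\exp$ and $\ln$. By (T1), it contains every definable function. By (T3), a member of $\mathcal E_0$ is piecewise zero or of form (c), with all $h_i$ of form (b). Induction on $l$, using Lemma 4 and common refinements of the partitions, now gives the lists of Proposition 1. ∎

## Appendix B. Holomorphic extension of logarithmic scales

We prove Lemma 3. Write $\psi_j=\ln|y_j|$, and put $\mathbb C_J=(\mathbb C\setminus\mathbb R)\cup J$ for an open interval $J$.

If $y_0,\dots,y_j$ is a scale on $J$, then each $\psi_i$, $i\le j$, extends to an injective holomorphic function on $\mathbb C_J$. This extension is nonreal off $J$ and satisfies
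$$|\operatorname{Im}\psi_i|<\pi. \tag{10}$$
This follows by induction: one of $\pm y_i$ maps $\mathbb C_J$ injectively into $\mathbb C\setminus(-\infty,0]$, and we apply the principal logarithm. By the Borel–Carathéodory inequality, a function satisfying (10) on a disc varies by at most an absolute constant on the concentric disc of half the radius.

Put $R_{-1}=\beta-\alpha$. For $0\le j\le r$, let $R_j$ be the largest number in $[0,\beta-\alpha]$ such that $y_0,\dots,y_j$ is a scale on $(\alpha-R_j,\beta)$. The $R_j$ are nonincreasing in $j$ and depend definably on the data. Set
$$Z=\{\ln R_j:\ -1\le j\le r,\ R_j>0\}.$$
Let $M\ge\pi$ be a large absolute constant.

*Case 1: $w(\xi_0)\le M$.* The map $\xi\mapsto\alpha+e^\xi$ sends the disc about $\xi_0$ of radius $\min\{\pi,\lambda-\xi_0\}$ into $\mathbb C_{(\alpha,\beta)}$. This radius is at least $\pi w(\xi_0)/M$, so (10) gives the result.

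*Case 2: $w(\xi_0)>M$.* Put $\delta=\operatorname{dist}(\xi_0,Z)\ge w(\xi_0)-1$. Let $j$ be the number of indices $i\ge0$ with $R_i>e^{\xi_0}$, and put $R=R_{j-1}$. Then $R\ge e^{\xi_0+\delta}$. If $j\le r$, then also $R_j\le e^{\xi_0-\delta}$.

For $i<j$, the function $\psi_i$ satisfies (10) on $D(\alpha,R)$. As a function of $\xi$, it therefore satisfies (10) on the half-plane $\operatorname{Re}\xi<\xi_0+\delta$. If $j=r+1$, we are done.

Otherwise $y_j$ is injective and holomorphic on $D(\alpha,R)$. By the maximality of $R_j$, it vanishes at $y_*=\alpha-R_j$. Koebe's growth theorem on $D(y_*,R/2)$ shows that
$$\Psi(y)=\frac{y_j(y)}{y_j'(y_*)(y-y_*)}$$
has modulus between $4/9$ and $4$ on $D(y_*,R/4)$. Since $\Psi(y_*)=1$, its logarithm is bounded by an absolute constant on $D(y_*,R/8)$.

On the vertical strip $|\operatorname{Re}\xi-\xi_0|<\delta-3$, the point $\alpha+e^\xi$ lies in this last disc, and $|R_je^{-\xi}|\le e^{-3}$. Hence $\psi_j$ extends to the strip as
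$$\psi_j=\xi+b+E(\xi),\qquad E(\xi)=\ln(1+R_je^{-\xi})+\ln\Psi(\alpha+e^\xi).$$
Here $b=\ln|y_j'(y_*)|$, and $|E|\le B$ for an absolute constant $B$. This is the required estimate for $\psi_j$.

Finally, $y_{j+1},\dots,y_r$ form a scale in the variable $\psi_j$, on the interval $J=\psi_j((\alpha,\beta))$. This interval contains all reals at distance less than $\delta-3-B$ from $\xi_0+b$. On the strip $|\operatorname{Re}\xi-\xi_0|<\delta-3-2B$, we thus have $\operatorname{Re}\psi_j\in J$, and so $\psi_j\in\mathbb C_J$. All $\psi_i$ with $i>j$ therefore extend to this strip and satisfy (10). For large $M$, its half-width is at least $w(\xi_0)/2$, which proves the lemma. ∎
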